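# Internal Stability in the Monge-Kantorovich Problem: An Independence Theorem

Claude

*Autonomous unpublished manuscript*

Ramachandran and Rüschendorf characterized perfect probability spaces by the stability of the Monge-Kantorovich values, and by the extendability of transport plans, under changes of the σ-algebra of an arbitrary second space. We determine how much of their theorem survives when the space's own σ-algebra is coarsened instead. Duality together with this internal stability still characterizes perfectness. Whether internal stability alone does so is independent of ZFC, and the same is true of the internal extension, charge extension and projection properties. Under the continuum hypothesis the internal charge extension property does not imply the internal extension property. The main example, constructed under the continuum hypothesis or Martin's axiom, is a nonmeasurable set of reals on which every Borel probability has regular conditional probabilities given every sub σ-algebra. In the random real model, every probability space with such conditional probabilities is perfect.

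*AMS Subject Classification:* 60A10, 28A35, 28A50, 03E35
*Key words:* Duality theorem, marginals, perfect measure, regular conditional probability, Sierpiński set

## 1 Introduction

The Monge-Kantorovich duality holds for bounded measurable costs as soon as one of the two marginals is perfect (Ramachandran and Rüschendorf (1995); see Kellerer (1984) for the topological theory and Rigo (2020) for special costs on nonperfect spaces). Ramachandran and Rüschendorf (2000) found a converse. They showed that perfectness is equivalent to strong duality, to the extension property, to the charge extension property and to the projection property. They also observed that stability of the primal value, or of the dual value, is enough by itself.

In their stability and extension properties the space $X$ under study keeps its σ-algebra, and the σ-algebra of the partner space varies. A nonperfect $X$ is detected by adjoining a nonmeasurable set to the partner. If a cost depends on $x$ only through a statistic $f(x)$, however, the natural reformulation replaces the σ-algebra of $X$ by $\sigma(f)$. We call the corresponding properties *internal*. No set can now be adjoined, since only σ-algebras already present in $X$ are compared.

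In Section 3 we show that the internal properties form three groups, each implying the next: (A) perfectness and strong duality, (B) extension and stability of the primal value, and (C) charge extension, projection and stability of the dual value. The properties within a group are equivalent, for (B) at least on countably generated spaces. Group (C) says exactly that the law of a random variable determines its range up to a null set. In Section 4 we show that no reverse implication between the groups is provable in ZFC, and that none is refutable. The groups are distinct under the continuum hypothesis and coincide in the random real model.

The result also settles a question about conditioning. Faden (1985) distinguished several forms of the regular conditional probability property. For countably generated spaces, perfectness is equivalent to the product form, in which one conditions on an arbitrary second space (see also Pachl (1978)). To our knowledge it has not been decided whether the classical form, in which one conditions on sub σ-algebras, already implies perfectness for such spaces. We show that this too is independent of ZFC. The closest precedents are the almost invariant sets of Sierpiński (1932) and Kakutani and Oxtoby (1950), and the theorem of Laczkovich (1999) that Sierpiński's sets need not exist. Those sets are almost invariant under point transformations. Ours has to be compatible with all Markov kernels and all measures at once.

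## 2 Notation and Preliminaries

Throughout, $(X,\mathcal A,P)$ is the space under study, $(Y,\mathcal B,Q)$ is a second probability space, and $\mathcal C$ is a sub σ-algebra of $\mathcal A$. A *charge* is a finitely additive probability, and c.g. means countably generated. A *random variable* is a measurable map into a standard Borel space. A set is *null* if it has outer measure zero, *conull* if its complement is null, and *thick* if it has full outer measure. Thick sets carry the trace σ-algebra and the trace measure.

The range of a random variable is always thick for its law. The space is *perfect* if the range is always conull. It has the *conditioning property* if for every $\mathcal C$ there are probabilities $P_x$ on $\mathcal A$, $x\in X$, such that $x\mapsto P_x(A)$ is a $\mathcal C$-measurable version of $P(A|\mathcal C)$ for each $A\in\mathcal A$.

We write $\mathcal M_{\mathcal C}$ for the set of *plans*, that is, probabilities on $\mathcal C\otimes\mathcal B$ with marginals $P|_{\mathcal C}$ and $Q$. The corresponding set of charges is $\tilde{\mathcal M}_{\mathcal C}$. For bounded $\mathcal C\otimes\mathcal B$-measurable $h$ put

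$$S_{\mathcal C}(h)=\sup_{\mu\in\mathcal M_{\mathcal C}}\int h\,d\mu,\qquad I_{\mathcal C}(h)=\inf\Big\{\int a\,dP+\int b\,dQ:\ h\le a\oplus b\Big\},$$

where $a\in\mathcal L^1(P|_{\mathcal C})$, $b\in\mathcal L^1(Q)$ and $(a\oplus b)(x,y)=a(x)+b(y)$. Then $S_{\mathcal C}\le I_{\mathcal C}$, $S_{\mathcal A}\le S_{\mathcal C}$ and $I_{\mathcal A}\le I_{\mathcal C}$. The space $X$ is a *duality space* if $S_{\mathcal A}=I_{\mathcal A}$ for every $Y$.

If $0\le h\le1$, shifting a constant between $a$ and $b$ and truncating shows that we may require $0\le a,b\le 1$. The functional $I_{\mathcal C}$ is sublinear, and the linear functionals below it are exactly the integrals with respect to members of $\tilde{\mathcal M}_{\mathcal C}$.

The following results are due to Ramachandran and Rüschendorf (1995) and to Marczewski and Ryll-Nardzewski (1953), respectively.

**Theorem 1** *Let $X$ be perfect. Then (i) $X$ is a duality space, and (ii) every charge on the measurable rectangles of $X\times Y$ with marginals $P$ and $Q$ is countably additive.*

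Let $J=[0,1)$ with Lebesgue measure $\lambda$ and addition mod 1, and let $K=\{0,1\}^{\mathbb N}$. We use three further known facts.

*F1.* Two nonatomic finite measures of equal positive mass on standard Borel spaces correspond under a Borel isomorphism (Kechris (1995), 17.41). Hence such a measure has every measure of the same mass on a standard Borel space as a Borel image.

*F2.* A random variable on a subset of a standard Borel space has a Borel extension (Kechris (1995), 12.2). A countable product of thick sets is thick for the product measure (Fremlin (2001), §254).

*F3.* Some subset of $K$ is null for every nonatomic finite Borel measure and has the same cardinality as a smallest non-null subset of $J$ (Grzegorek (1980); see Fremlin (2003), §439).

Besides the continuum hypothesis (CH), Section 4 uses two hypotheses.

> (ADD) A union of fewer than $\mathfrak c=2^{\aleph_0}$ Lebesgue null sets is null.
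>
> (SHR) Every non-null subset of $J$ has a non-null subset whose cardinality is less than the least number of null sets covering $J$.

(ADD) follows from CH and from Martin's axiom. By F1 it carries over to every Borel probability on $J$. (SHR) holds in the random real model, obtained by adding $\aleph_2$ random reals to a model of CH (Laczkovich and Miller (1996), Lemma 8). Statements of independence presuppose that ZFC is consistent.

**Lemma 1** *Let $f$ on $X$ and $g$ on $Y$ be random variables with the same law, and suppose $g(Y)\subset f(X)$. Then some plan in $\mathcal M_{\sigma(f)}$ is carried by $\{(x,y):f(x)=g(y)\}$.*

**Proof:** Choose $x(y)$ with $f(x(y))=g(y)$. The map $y\mapsto(x(y),y)$ is measurable into $\sigma(f)\otimes\mathcal B$, and the image of $Q$ is the required plan. □

## 3 Internal Stability, Perfectness and Related Properties

Everything in this section is proved in ZFC.

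**Definition 1** *The space $X$ is internally $S$-stable (internally $I$-stable) if $S_{\mathcal A}(h)=S_{\mathcal C}(h)$ (respectively $I_{\mathcal A}(h)=I_{\mathcal C}(h)$) for all $Y$, all $\mathcal C$ and all bounded $\mathcal C\otimes\mathcal B$-measurable $h$. An internally $I$-stable duality space is called an internal strong duality space.*

**Definition 2** *The space $X$ has the internal extension property if, for all $Y$ and $\mathcal C$, each member of $\mathcal M_{\mathcal C}$ extends to a member of $\mathcal M_{\mathcal A}$. The internal charge extension property is defined in the same way with $\tilde{\mathcal M}$.*

The internal extension property clearly implies internal $S$-stability.

**Proposition 1** *A space which is perfect, or which has the conditioning property, has the internal extension property.*

**Proof:** Given $\mu\in\mathcal M_{\mathcal C}$, put
$$\bar\mu(A\times B)=\int P(A|\mathcal C)(x)\,1_B(y)\,d\mu(x,y).$$
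This is a charge on rectangles with marginals $P$ and $Q$, and it agrees with $\mu$ when $A\in\mathcal C$. If $X$ is perfect, $\bar\mu$ is countably additive by Theorem 1(ii). Under the conditioning property it is the restriction of the measure $G\mapsto\int P_x(\{x':(x',y)\in G\})\,d\mu(x,y)$. □

**Proposition 2** *If $X$ is internally $S$-stable and $\mathcal C$ is c.g., then every $\mu\in\mathcal M_{\mathcal C}$ extends to a member of $\mathcal M_{\mathcal A}$. Consequently, internal $S$-stability implies the internal extension property when $\mathcal A$ is c.g.*

**Proof:** $1^0$. Write $\mathcal C=\sigma(f)$ with $f$ real valued, and let $\nu$ be the law of $f$. Put $(Y',\mathcal B',Q')=(X\times Y,\mathcal C\otimes\mathcal B,\mu)$ and $g(x',y)=f(x')$. Let $D=\{(x,y'):f(x)=g(y')\}$. It suffices to find a plan on $\mathcal A\otimes\mathcal B'$ with marginals $P,Q'$ which is carried by $D$, for its image under $(x,(x',y))\mapsto(x,y)$ extends $\mu$.

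Call a measure on $\mathcal A\otimes\mathcal B'$ *admissible* if it is carried by $D$ and its marginals are at most $P$ and $Q'$. Starting from zero, repeatedly add a measure that preserves admissibility and has at least half the supremum of the masses that could be added. The sum $\pi$ is admissible, and no nonzero measure can be added to it.

Write the unused marginals as $\varphi P$ and $\psi Q'$. Their images under $f$ and $g$ coincide, and we denote this image by $r\nu$. Suppose $\pi$ has mass less than 1. Then $F=\{\varphi>0,\ r\circ f>0\}$ has $P(F)>0$.

Let $Q''$ have $Q'$-density $\psi/(r\circ g)$ on $\{r\circ g>0\}$ and 1 elsewhere. Under $Q''$ the law of $g$ is still $\nu$. By Lemma 1 and $S$-stability, there is a plan $\pi'$ on $\mathcal A\otimes\mathcal B'$ with marginals $P,Q''$ and $\pi'(D)>1-P(F)$. For some $n$, the restriction of $\pi'$ to $D\cap\{\varphi\ge1/n,\ r\circ f\ge1/n\}$ is therefore nonzero. Its marginals are at most $n\varphi P$ and $n\psi Q'$. After division by $n$ it can be added to $\pi$, a contradiction. So $\pi$ is the required plan.

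$2^0$. Let $\mathcal A$ be c.g. and $\mathcal C$ arbitrary. Since $L^1(P)$ is separable, there is a c.g. $\mathcal C_0\subset\mathcal C$ such that every member of $\mathcal C$ differs from a member of $\mathcal C_0$ by a null set. Any plan extending $\mu|_{\mathcal C_0\otimes\mathcal B}$ then extends $\mu$. □

In the internal projection property, the projection of a product onto a factor is replaced by the map of $X$ onto the range of a statistic.

**Definition 3** *The space $X$ has the internal projection property if for every random variable $f$ and every $E\in\mathcal A$ there is $A_1\in\mathcal A$ with $P(A_1)=1$ such that $f(E\cap A_1)$ is relatively Borel in $f(X)$.*

Equivalently, there is a Borel set $B$ with
$$P(E\setminus f^{-1}B)=0\quad\text{and}\quad B\cap f(X)\subset f(E).\tag{1}$$
Let $\nu$ be the law of $f$, let $\varphi(z)$ be a Borel version of $P(E|f=z)$, and put
$$W=\{z\in f(X):\varphi(z)>0\}\setminus f(E).\tag{2}$$
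If $W$ lies in a $\nu$-null Borel set $N$, then $B=\{\varphi>0\}\setminus N$ satisfies (1).

The next proof adapts the graph construction in Proposition 2 of Ramachandran and Rüschendorf (2000).

**Proposition 3** *An internally $S$-stable or internally $I$-stable space has the internal projection property.*

**Proof:** Suppose the set $W$ in (2) is not null, and let $H\subset\{\varphi>0\}$ be a Borel measurable envelope of it. Then $Y=W\cup(f(X)\setminus H)$ is a $\nu$-thick subset of $f(X)$. Let $h$ be the indicator of $\{f(x)=y\}$. Lemma 1 gives $S_{\sigma(f)}(h)=I_{\sigma(f)}(h)=1$. If $x\in E\cap f^{-1}H$, however, then $f(x)\notin Y$. Hence
$$S_{\mathcal A}(h)\le I_{\mathcal A}(h)\le1-P(E\cap f^{-1}H)=1-\int_H\varphi\,d\nu<1.\qquad\square$$

**Proposition 4** *The internal projection property implies internal $I$-stability, and the latter is equivalent to the internal charge extension property.*

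**Proof:** $1^0$. Let $h$ be $\mathcal C\otimes\mathcal B$-measurable with $0\le h\le1$. It is $\sigma(f)\otimes\mathcal B$-measurable for some real $\mathcal C$-measurable $f$. Let $h\le a\oplus b$, where $a$ is $\mathcal A$-measurable and $0\le a,b\le1$. For each rational $q\in[0,1]$ choose $B_q$ satisfying (1) for $E=\{a\le q\}$. Put
$$a'(x)=\inf\big(\{q:f(x)\in B_q\}\cup\{1\}\big).$$
Then $a'$ is $\mathcal C$-measurable and $a'\le a$ almost everywhere. If $f(x)\in B_q$, there is $x'$ with $f(x')=f(x)$ and $a(x')\le q$, so that $h(x,y)=h(x',y)\le q+b(y)$. Thus $h\le a'\oplus b$, and $I_{\mathcal C}(h)\le I_{\mathcal A}(h)$.

$2^0$. Under $I$-stability, a member of $\tilde{\mathcal M}_{\mathcal C}$ defines a linear functional dominated by $I_{\mathcal A}$. The Hahn-Banach theorem extends it to a member of $\tilde{\mathcal M}_{\mathcal A}$. Conversely, the same theorem gives $\mu\in\tilde{\mathcal M}_{\mathcal C}$ with $\int h\,d\mu=I_{\mathcal C}(h)$. If $\mu$ extends, then $I_{\mathcal C}(h)\le I_{\mathcal A}(h)$. □

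These properties have a simple description in terms of ranges.

**Definition 4** *The space $X$ has the range property if $f(X)\setminus g(X)$ is $\nu$-null whenever $f$ and $g$ are random variables on $X$ with the same law $\nu$.*

**Proposition 5** *The range property is equivalent to the internal projection property.*

**Proof:** $1^0$. Assume the projection property, and let $f,g$ have law $\nu$. Let $H$ run through a countable algebra of Borel sets that separates points. Define $k=g$ on $E=g^{-1}H$ and $k=f$ off $E$. Applying (1) to $k$ and $E$, we get $B$ with $\nu(H\setminus B)=0$ and $B\cap k(X)\subset g(X)$. So $f(x)\in g(X)$ for almost all $x$ with $f(x)\in H$ and $g(x)\notin H$.

Every $x$ with $f(x)\ne g(x)$ is of this kind for some $H$. Hence $f(X\setminus N)\subset g(X)$ for a null set $N\in\mathcal A$. By (1) for $f$ and $X\setminus N$, the set $f(X)\setminus f(X\setminus N)$ is $\nu$-null. This proves the range property.

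$2^0$. Assume the range property. Given $f$ and $E$, we show that $W$ in (2) is null. Fix $n\ge2$, let $H$ be $\{\varphi\ge1/n\}$ with the atoms of $\nu$ removed, and suppose $c=\nu(H)>0$. Let $\rho$ be the law of $\xi=(f,1_E)$. Put $D=H\times\{0,1\}$ and $R=\xi(X)\cap D$. By F1 we identify $(D,\rho|_D)$ with $[0,c)$ under Lebesgue measure.

Let $T:D\to D$ be Borel and measure preserving, and extend it by the identity off $D$. Comparing $\xi$ with $T\circ\xi$ shows that $T(R)\triangle R$ is null. In particular, $T(u)\in R$ for almost all $u\in R$.

Apply this first to $u\mapsto nu$ mod $c$. For almost all $u\in R$, one of the points $(u+jc)/n$, $0\le j<n$, lies in $R$. Applying it to the rotations by $-jc/n$ then gives
$$u/n\in R\quad\text{for almost all }u\in R.\tag{3}$$

Let $p:D\to D$ be the map $(z,i)\mapsto(z,1)$. Since $\varphi\ge1/n$ on $H$, the image of $\rho|_D$ under $p$ is at most $n\rho|_D$. So the map $v\mapsto p(nv)$ on $[0,c/n)$ has image measure at most $\rho|_D$. By F1 it extends to a measure preserving map of $D$. Therefore $p(nv)\in R$ for almost all $v\in R\cap[0,c/n)$. With (3), we get $p(u)\in R$ for almost all $u\in R$. In other words, $f(x)\in f(E)$ for almost all $x\in f^{-1}H$.

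Let $n$ vary, and note that the atoms of $\nu$ in $\{\varphi>0\}$ belong to $f(E)$. We obtain a null set $N\in\mathcal A$ with $W\subset f(X)\setminus f(X\setminus N)$. Redefining $f$ on $N$ gives a random variable with law $\nu$ and range $f(X\setminus N)$. By the range property, $W$ is null. □

**Lemma 2** *Let $X$ be nonperfect and have the range property. Then there are $X_0\in\mathcal A$ with $c=P(X_0)>0$ and a measurable $f:X_0\to J$ with image measure $c\lambda$ such that*

*(i) $R=f(X_0)$ and $J\setminus R$ are both thick, and*

*(ii) $T(R)\triangle R$ is null for every $\lambda$-preserving Borel map $T:J\to J$.*

*If $P$ is atomless, we can take $X_0=X$.*

**Proof:** Take a random variable $f_0$ whose range is not conull. If $P$ is atomless, pair $f_0$ with a uniform variable so that its law is nonatomic. The range is still not conull, because projections of Borel sets are universally measurable.

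Let $X_0$ be the set where $f_0$ is not an atom of its law, and use F1 to turn $f_0|_{X_0}$ into $f$. The atoms lie in the range of $f_0$, so $c>0$ and the thick set $R$ is not conull. For (ii), compare $f$ with $T\circ f$, giving both the value 2 off $X_0$. By (ii), a measurable kernel of $R$ is invariant under every rotation up to a null set. It is therefore null or conull, hence null. This gives (i). □

**Proposition 6** *A duality space with the range property is perfect. More precisely, in the situation of Lemma 2 there are a space $Y$ and an indicator $h$ with $S_{\mathcal A}(h)=0$ and $I_{\mathcal A}(h)=c$.*

**Proof:** $1^0$. Let $\theta=(\theta_n):J\to J^{\mathbb N}$ be a Borel isomorphism taking $\lambda$ to $\lambda^{\mathbb N}$, and put $f_n=\theta_n\circ f$. By Lemma 2, both $\theta(R)$ and $V=J\setminus\bigcup_n\theta_n(R)$ are thick.

The rational translates of a smallest non-null set together form a thick set $M\subset J$ of the same cardinality. By F3 there is an injection $u=(u_n):M\to K$ whose range is null for all nonatomic finite measures.

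For $s\in M$, let $\Phi_s:J^{\mathbb N}\times J^{\mathbb N}\to J^{\mathbb N\times\{0,1\}}$ send $(p,v)$ to the array $y$ with $y_{n,u_n(s)}=p_n$ and $y_{n,1-u_n(s)}=v_n$. This is a rearrangement of coordinates. By F2 and Fubini's theorem,
$$Y=\bigcup_{s\in M}\{s\}\times\Phi_s\big(\theta(R)\times V^{\mathbb N}\big)$$
is thick in $J\times J^{\mathbb N\times\{0,1\}}$ for the product measure. Let $h$ be the indicator of
$$D=\{(x,(s,y)):x\in X_0\text{ and }f_n(x)\in\{y_{n,0},y_{n,1}\}\text{ for all }n\}.$$

$2^0$. Define a measurable map $w:D\to K$ by letting $w_n=1$ exactly when $f_n(x)=y_{n,1}$. Since $f_n(x)\notin V$, we have $w=u(s)$ on $D$. Let $\mu\in\mathcal M_{\mathcal A}$. The image of $\mu|_D$ under $w$ is nonatomic, because $u$ is injective and $s$ has law $\lambda$. The set $u(M)$ is both thick and null for this image. Hence $\mu(D)=0$, and $S_{\mathcal A}(h)=0$.

$3^0$. Clearly $I_{\mathcal A}(h)\le c$. Let $h\le a\oplus b$ with $0\le a,b\le1$, and extend $b$ to a Borel function with values in $[0,1]$. For $s\in M$, $x\in X_0$ and $v\in V^{\mathbb N}$,
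$$1\le a(x)+b\big(s,\Phi_s(\theta(f(x)),v)\big).$$
Integration over $x\in X_0$ and $v$ gives $c\le\int a\,dP+c\int b(s,y)\,dy$. Since $M$ is thick, this holds for almost all $s\in J$. Integration over $s$ yields $c\le\int a\,dP+\int b\,dQ$. □

Theorem 1 and Propositions 1 to 6 give the internal counterpart of the equivalence theorem of Ramachandran and Rüschendorf.

**Theorem 2** *Consider the following properties of a probability space.*

*(A1) It is perfect.*
*(A2) It is an internal strong duality space.*

*(B1) It has the internal extension property.*
*(B2) It is internally $S$-stable.*

*(C1) It is internally $I$-stable.*
*(C2) It has the internal charge extension property.*
*(C3) It has the internal projection property.*
*(C4) It has the range property.*

*Then*
$$(A1)\Leftrightarrow(A2)\ \Rightarrow\ (B1)\Rightarrow(B2)\ \Rightarrow\ (C1)\Leftrightarrow(C2)\Leftrightarrow(C3)\Leftrightarrow(C4).$$
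*For c.g. spaces, (B1) and (B2) are equivalent.*

## 4 Two Examples and the Independence Theorem

We first show that the three groups can coincide. After Lemma 2, this is the argument of Laczkovich (1999) against almost invariant sets.

**Proposition 7** *Under (SHR), every space with the range property is perfect.*

**Proof:** Otherwise take $R$ from Lemma 2. Choose non-null sets $R_0\subset R$ and $R_1\subset J\setminus R$ as in (SHR). Some $t\in J$ lies outside all the null sets $(R-a)\triangle R$, $a\in R_0\cup R_1$. For these $a$ we have $t+a\in R$ if and only if $t\in R$. If $t\in R$, then $R_1\subset(R-t)\setminus R$. If $t\notin R$, then $R_0\subset R\setminus(R-t)$. Both cases contradict Lemma 2(ii). □

The main example separates (A) from (B). It consists of the points from which certain forbidden points cannot be reached with positive probability, and each forbidden point is tested against its own semigroup of kernels.

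**Proposition 8** *Assume (ADD). There is a set $X\subset J$ of outer Lebesgue measure 1, containing no uncountable Borel set, such that every Borel probability on $X$ has the conditioning property. In particular, $X$ with the trace of $\lambda$ is nonperfect and has the internal extension property.*

**Proof:** $1^0$. *Construction.* List the Borel subsets of $J$ as $(E_\gamma)_{\gamma<\mathfrak c}$ and the Borel Markov kernels on $J$ as $(\kappa_\gamma)_{\gamma<\mathfrak c}$. Let $\Sigma_\gamma$ consist of the identity kernel and all finite products of the $\kappa_\alpha$ with $\alpha\le\gamma$. Then $|\Sigma_\gamma|<\mathfrak c$. We choose points $y_\gamma$ recursively and put
$$G_\gamma=\{x\in J:\ \kappa(x,\{y_\gamma\})=0\text{ for all }\kappa\in\Sigma_\gamma\},\qquad X=\bigcap_{\gamma<\mathfrak c}G_\gamma .$$

At stage $\gamma$, first choose $w_\gamma\in E_\gamma\cap\bigcap_{\beta<\gamma}G_\beta$ if this set is nonempty. Then choose $y_\gamma$ so that it is not an atom of any of the measures
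$$\lambda\kappa,\qquad\kappa(w_\beta,\cdot)\qquad(\kappa\in\Sigma_\gamma,\ \beta\le\gamma,\ w_\beta\text{ defined}).$$
Fewer than $\mathfrak c$ points are excluded, so we can take $y_\gamma\in E_\gamma$ whenever $E_\gamma$ is uncountable.

Every $w_\beta$ that is defined belongs to $X$. Since $\Sigma_\gamma$ contains the identity, $y_\gamma\notin X$. Thus $X$ contains no uncountable Borel set.

$2^0$. *If every $G_\gamma$ is conull for a Borel probability $\rho$, then $X$ is $\rho$-thick.* Let $\rho(E_\gamma)>0$. By (ADD), $\bigcap_{\beta<\gamma}G_\beta$ is $\rho$-conull. So $w_\gamma$ is defined, and it lies in $E_\gamma\cap X$.

$3^0$. If $\rho\kappa(\{y_\gamma\})=0$ for all $\kappa\in\Sigma_\gamma$, then $G_\gamma$ is an intersection of fewer than $\mathfrak c$ sets of $\rho$-measure 1, and so it is $\rho$-conull. This applies to $\rho=\lambda$ for every $\gamma$, so $X$ is $\lambda$-thick by $2^0$. It also applies to $\rho=\kappa_\alpha(x,\cdot)$ when $x\in X$ and $\gamma\ge\alpha$, because then $\kappa_\alpha\kappa\in\Sigma_\gamma$ and $x\in G_\gamma$. Hence
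$$G_\gamma\text{ is }\kappa_\alpha(x,\cdot)\text{-conull for all }x\in X\text{ and }\gamma\ge\alpha.\tag{4}$$

$4^0$. Let $P$ be any Borel probability on $X$, let $\rho$ be its image on $J$, and let $\mathcal C$ be any sub σ-algebra of the Borel sets of $X$. The inclusion $X\to J$ is a real random variable, so it has a $\mathcal C$-measurable regular conditional distribution $x\mapsto k_x$ given $\mathcal C$. The probabilities on $J$ form a standard Borel space. By F2 there is therefore an $\alpha$ with $k_x=\kappa_\alpha(x,\cdot)$ for all $x\in X$.

For $\gamma<\alpha$ and $\kappa\in\Sigma_\gamma$, the Borel set $\{x\in J:\kappa(x,\{y_\gamma\})>0\}$ misses $X$ and is thus $\rho$-null. There are fewer than $\mathfrak c$ of these sets, so they all lie in one $\rho$-null Borel set $N$. The set $C=\{x\in X:k_x(N)=0\}$ belongs to $\mathcal C$, and $P(C)=1$.

Let $x\in C$. Each $G_\gamma$ is $k_x$-conull, by the choice of $N$ if $\gamma<\alpha$ and by (4) if $\gamma\ge\alpha$. By $2^0$, $X$ is $k_x$-thick. So $P_x(E\cap X)=k_x(E)$ defines a probability on $X$. Setting $P_x=P$ for $x\notin C$ gives a regular conditional probability given $\mathcal C$.

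Finally, $X$ has inner Lebesgue measure zero, so the trace of $\lambda$ is not perfect. It has the internal extension property by Proposition 1. □

In the setting of Ramachandran and Rüschendorf (2000, Proposition 6), extension of charges forces extension of measures. The second example shows that this can fail internally.

**Proposition 9** *Assume CH. There is a thick subspace of $(J,\lambda)$ which has the range property but is not internally $S$-stable. In fact $S_{\mathcal C}(h)=1$ and $S_{\mathcal A}(h)=0$ for some $Y$, some c.g. $\mathcal C$ and some indicator $h$.*

**Proof:** By F1 we may work in $\Omega=J\times K$ with the product $\rho$ of $\lambda$ and the coin-tossing measure.

$1^0$. *The space $X$.* List, for $\alpha<\omega_1$, the null Borel sets $N_\alpha$, the Borel sets $E_\alpha$ of positive measure, and the pairs $(f_\alpha,g_\alpha)$ of real Borel functions on $\Omega$ with equal laws. Disintegrate $\rho$ along $g_\alpha$ and put $\kappa_\alpha(\omega,\cdot)=\rho(\,\cdot\,|\,g_\alpha=f_\alpha(\omega))$. Then $\rho\kappa_\alpha=\rho$, and for almost all $\omega$
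$$\kappa_\alpha(\omega,\{g_\alpha=f_\alpha(\omega)\})=1.\tag{5}$$

Fix $\beta<\omega_1$. Let $\Omega^0$ be a conull Borel set which misses $N_\alpha$, and on which (5) holds, for all $\alpha\le\beta$. Define the conull Borel sets
$$\Omega^{j+1}=\{\omega\in\Omega^j:\kappa_\alpha(\omega,\Omega^j)=1\text{ for all }\alpha\le\beta\},\qquad\Omega_\beta=\bigcap_j\Omega^j.$$
For $\omega\in\Omega_\beta$ and $\alpha\le\beta$ we have $\kappa_\alpha(\omega,\Omega_\beta)=1$. By (5), $f_\alpha(\Omega_\beta)\subset g_\alpha(\Omega_\beta)$. Start from a point of $E_\beta\cap\Omega_\beta$ and repeatedly add the required preimages. This gives a countable set $X_\beta\subset\Omega_\beta$ which meets $E_\beta$ and satisfies $f_\alpha(X_\beta)\subset g_\alpha(X_\beta)$ for all $\alpha\le\beta$.

The set $X=\bigcup_\beta X_\beta$ is thick. It is a Sierpiński set, that is, it meets each null set in a countable set. Moreover $f_\alpha(X)\setminus g_\alpha(X)$ lies in the countable set $f_\alpha(\bigcup_{\beta<\alpha}X_\beta)$. It contains no atom of the common law, so it is null. By F2, $X$ has the range property.

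Put $f(z,u)=z$ on $X$. Every section $X(z)=\{u:(z,u)\in X\}$ is countable.

$2^0$. *A claim.* Let $\Theta=\prod_{n\ge1}\{0,1\}^n$ carry the product $\tau$ of the uniform distributions. For $u\in K$, let $u|n$ be the word formed by its first $n$ digits. For $t\in\Theta$ put
$$\ell_{u,t}(m)=\inf\{n\ge m:t_n=u|n\}\in\mathbb N\cup\{\infty\}.$$

> *Let $L\subset J\times\Theta$ be compact with positive $\lambda\otimes\tau$-measure, and let $\mathcal D\subset\mathbb N^{\mathbb N}$ be countable. Then there is $(z,t)\in L$ with $z\in f(X)$ such that, for each $u\in X(z)$, the function $\ell_{u,t}$ is finite valued and exceeds each $d\in\mathcal D$ infinitely often.*

To prove this, let $F\subset\Theta$ be Borel with $\tau(F)>0$. Let $p_n$ be the proportion of words $w\in\{0,1\}^n$ with $\tau(F\cap\{t_n=w\})=0$. Then $\tau(F)\le\prod(1-p_n)$, so $\sum p_n<\infty$. By the Borel-Cantelli lemma, almost every $u$ satisfies
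$$\tau(F\cap\{t_n=u|n\})>0\quad\text{for all large }n.\tag{6}$$

Write $L_z$ for the section of $L$ at $z$. Call $(z,u)$ *regular* if (6) holds for $F=L_z\cap O$ whenever $O\subset\Theta$ is clopen and $\tau(L_z\cap O)>0$. There are countably many clopen sets, so by Fubini's theorem the irregular points form a null Borel set. Only countably many of them lie in $X$. Since $f(X)$ is thick, we can fix $z\in f(X)$ such that $\tau(L_z)>0$ and $(z,u)$ is regular for every $u\in X(z)$.

Let $F_0\subset L_z$ be the compact support of $\tau|_{L_z}$. A clopen set $O$ meets $F_0$ exactly when $\tau(L_z\cap O)>0$. For $u\in X(z)$, $j\in\mathbb N$ and $d\in\mathcal D$, consider the open sets
$$\{t:\ell_{u,t}(j)<\infty\},\qquad\{t:\ell_{u,t}(m)>d(m)\text{ for some }m\ge j\}.$$
The first has dense trace on $F_0$ by regularity. So has the second, because $\tau\{t:\ell_{u,t}(m)<\infty\}\le2^{1-m}\to0$. Baire's theorem gives a point $t\in F_0$ in all these countably many sets. This proves the claim.

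$3^0$. *The space $Y$.* List the compact subsets of $J\times\Theta$ of positive measure as $(L_\beta)_{\beta<\omega_1}$, and list $\mathbb N^{\mathbb N}$ as $(d_\beta)_{\beta<\omega_1}$. Let $(z_\beta,t^\beta)\in L_\beta$ be given by the claim for $\mathcal D=\{d_\alpha:\alpha\le\beta\}$. The set $Y$ of these points is thick. Let $h$ be the indicator of
$$D=\{((z,u),(z',t))\in X\times Y:z=z'\}.$$
Lemma 1 gives $S_{\sigma(f)}(h)=1$.

Let $\mu\in\mathcal M_{\mathcal A}$. For each $m$, $\ell_{u,t}(m)$ is a finite measurable function on $D$. Hence there is $\alpha<\omega_1$ with
$$\mu\big(D\cap\{\ell_{u,t}(m)>d_\alpha(m)\}\big)\le2^{-m}\quad\text{for all }m.$$
At $\mu$-almost every point of $D$, therefore, $\ell_{u,t}$ exceeds $d_\alpha$ only finitely often. The $Y$-coordinate of such a point lies in the countable, and so $Q$-null, set $\{(z_\beta,t^\beta):\beta<\alpha\}$. Thus $\mu(D)=0$ and $S_{\mathcal A}(h)=0$. □

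Propositions 7 to 9 show that the division into groups in Theorem 2 is the best that ZFC allows.

**Theorem 3 (Independence Theorem)**

*(a) Under (SHR), in particular in the random real model, all eight properties of Theorem 2 are equivalent for every probability space.*

*(b) Under (ADD), some thick subspace of $(J,\lambda)$ satisfies (B1) but not (A1).*

*(c) Under CH, some thick subspace of $(J,\lambda)$ satisfies (C1) to (C4) but not (B2).*

*Hence every implication from a property in a later group to a property in an earlier group is independent of ZFC, both for all spaces and for c.g. spaces.*

## 5 Consequences of the Independence Theorem and Comments

Perfect c.g. spaces have the conditioning property (see Faden (1985)). Propositions 1, 7 and 8 determine the status of the converse.

> *E*1. Under (SHR), every probability space with the conditioning property is perfect. Under (ADD), a c.g. space with this property need not be perfect. So the equivalence of the two properties for c.g. spaces is independent of ZFC.

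A set $X\subset\mathbb R$ is universally measurable exactly when every Borel probability on it is perfect (property $D8$ of Ramachandran and Rüschendorf (2000)). Proposition 8 treats all probabilities on $X$ at once, so we also have the following.

> *E*2. It is independent of ZFC whether a set $X\subset\mathbb R$ must be universally measurable when every Borel probability on it has the internal extension property. The same holds for the conditioning property.

Strong duality spaces are closed under products (property $D4$ of the same paper). For the internal properties we have, in ZFC:

> *E*3. A space $X$ is perfect if and only if its product with $(J,\lambda)$ has the range property. Hence, under (ADD), no property in group (B) or (C) is preserved by products.

Indeed, products of perfect spaces are perfect. Conversely, a random variable $f$ on $X$ has the same law as some Borel function $g$ on $J$. The range of $g$ is conull, so the range property of the product makes $f(X)$ conull.

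**Comments:** 1. The duality requirement in the original definition of a strong duality space is redundant (Comment 1 of Ramachandran and Rüschendorf (2000)). In the internal definition its redundancy is undecidable. When stability holds without perfectness on an atomless space, Proposition 6 shows that duality fails by the largest possible amount: some indicator has $S=0$ and $I=1$. This applies to both examples of Section 4.

2. Proposition 7 uses (SHR) only to exclude a nonmeasurable set which is almost invariant under all translations. Laczkovich (1999) proved that the nonexistence of such sets is equivalent to the difference property of the class of Lebesgue measurable functions. That property can therefore replace (SHR) in Theorem 3(a) and in *E*1.

3. We leave two questions open.

> *Q*1. Does internal $S$-stability imply the internal extension property in ZFC when $\mathcal A$ is not c.g.?
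>
> *Q*2. Does the existence of a nonmeasurable almost translation invariant set already yield a nonperfect space with the range property?
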